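# A short proof of a discrepancy bound for quasi-Monte Carlo simulation of multi-dimensional Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

El Haddad, Lécot, L'Ecuyer and Nassif bounded the error of a quasi-Monte Carlo simulation of a Markov chain in which the copies are sorted at each step. Their bound concerns chains on a product space whose coordinates are advanced separately, under monotonicity and variation hypotheses. We give a short elementary proof, based on replacing each batch of sorted states by one point. It needs no Koksma–Hlawka inequality, no densities and only one of the two monotonicity hypotheses. The factors of the state space are assumed to have no largest element, as the original hypotheses imply. The argument also covers max-plus recursions with independent entries generated by inversion.

*Keywords:* Markov chain, discrepancy, quasi-Monte Carlo method, sorting.

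## 1. Introduction

The distribution of a Markov chain after a given number of steps is usually estimated by running many copies of the chain. Quasi-Monte Carlo (QMC) methods try to improve this estimate by driving the copies with evenly spread deterministic points, and by sorting the copies before each step. A convergence proof must show that one such step adds little to the error of the empirical distribution.

Evenness is measured by discrepancy [13]. Let $\mathcal I:=[0,1)$ and $\mathring{\mathcal I}:=(0,1)$, and let $\lambda_r$ be Lebesgue measure in dimension $r$. Point sets are counted with multiplicity. The *discrepancy* of a set $U$ of $N$ points in $\mathcal I^r$ is

$$
D(U):=\sup_Q\Big|\frac1N\#\{\mathbf u\in U:\mathbf u\in Q\}-\lambda_r(Q)\Big|,
$$

where $Q$ runs through the subintervals of $\mathcal I^r$, that is, the products of $r$ intervals. The supremum is the same whether or not only half-open intervals are allowed. A *$(0,m,r)$-net in base $b$* is a set of $b^m$ points with exactly one point in every subinterval of $\mathcal I^r$ of volume $b^{-m}$ and of the form $\prod_i[a_ib^{-d_i},(a_i+1)b^{-d_i})$, with integers $a_i,d_i\ge0$.

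Sorting by successive coordinates goes back to Lécot [8]. Chains with a discrete state space were treated in [9, 3], and a randomized method was analyzed in [10]; see [11] for a survey. For continuous multi-dimensional state spaces, El Haddad, Lécot, L'Ecuyer and Nassif proved a deterministic error bound [5, Proposition 1]. It applies when each coordinate is advanced by its own uniform variable, under conditions recalled in Section 3. Later results concern Hilbert-curve sorting [6, 2] or the variance of stratified sampling [4]. We know of no other proof of the bound of [5].

The proof in [5] splits the error of one step into two terms. The first is handled by a Koksma–Hlawka inequality for measures with a density, stated there without proof and applied to an average of indicator functions. The second is handled by inverting the transition maps, building nested partitions from the inverses, and measuring the layer between two staircase sets in dimension $2s$.

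In this paper we prove the same bound by thinning the states to $M$ points, one per batch. Thinning changes the discrepancy by a small amount, for a reason that involves only the sort. With $M$ states left, a transition amounts to counting quasi-random points in $M$ intervals. The general Koksma–Hlawka inequality, the inverse maps, the partitions and the boundary layer are no longer needed.

From [5] we keep the induction on time, the size of the batches, and the comparison with two unions of intervals. The count in Lemma 2 is the familiar one for the cells of a $k$-d tree cut by an orthant [12], which is used for discrepancy in [7]. Lemma 1 is an elementary special case of the Koksma–Hlawka inequality for general measures [1], and we prove it directly.

## 2. The method

We recall the algorithm of [5]. The chain has a Borel state space $E\subset\mathbb R^s$ and satisfies

$$
X_{j+1}=\varphi_{j+1}(X_j,U_{j+1}),\qquad j\ge0.
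$$

The maps $\varphi_j:E\times\mathcal I^d\to E$ are measurable. The $U_j$ are uniform on $\mathcal I^d$, and independent of each other and of $X_0$. The distribution of $X_j$ is denoted by $P_j$.

Fix integers $b\ge2$ and $d_1,\dots,d_s\ge0$, and put $m:=d_1+\dots+d_s$ and $N:=b^m$. Step $j$ uses a set $Y^j$ of $N$ points $\mathbf y=(\mathbf y',\mathbf y'')\in\mathcal I^s\times\mathring{\mathcal I}^d$, whose parts $\mathbf y'$ form a $(0,m,s)$-net in base $b$.

### 2.1. Generating the initial states

The algorithm starts from a set $X^0$ of $N$ points of $E$, meant to approximate $P_0$.

### 2.2. Transition

The set $X^{j+1}$ is obtained from $X^j$ in two stages.

#### 2.2.1. Relabeling the states

The states are divided into $b^{d_1}$ equal groups in order of their first coordinate. Each group is divided into $b^{d_2}$ equal groups in order of the second coordinate, and so on. This gives labels $\mathbf a=(a_1,\dots,a_s)$, with $0\le a_i<b^{d_i}$, such that

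$$
a_1=a_1',\ \dots,\ a_{i-1}=a'_{i-1},\ a_i<a_i'
\quad\Longrightarrow\quad x^j_{\mathbf a,i}\le x^j_{\mathbf a',i}. \tag{1}
$$

#### 2.2.2. Advancing the states

Let $\mathcal I_{\mathbf a}:=\prod_i[a_ib^{-d_i},(a_i+1)b^{-d_i})$. For each label $\mathbf a$, exactly one $\mathbf y\in Y^j$ has $\mathbf y'\in\mathcal I_{\mathbf a}$. The state $\mathbf x^j_{\mathbf a}$ is moved to $\varphi_{j+1}(\mathbf x^j_{\mathbf a},\mathbf y'')$. These $N$ new states form $X^{j+1}$.

## 3. Convergence

For a probability measure $P$ on $E$, a finite point set $X$ in $E$ and a Borel set $B\subset E$, put

$$
D(B,X;P):=\frac1{\#X}\sum_{\mathbf x\in X}\chi_B(\mathbf x)-P(B),
\qquad
D^\star(X;P):=\sup_{\mathbf z\in E}|D(A_{\mathbf z},X;P)|.
$$

Here $\chi_B$ is the indicator function of $B$, and $A_{\mathbf z}:=\{\mathbf x\in E:\mathbf x<\mathbf z\}$, with strict inequality in every coordinate.

Throughout this section, $E=\prod_{i=1}^sE_i$ and no $E_i$ has a largest element. A *lower set* of $E_i$ is a subset that contains, with any point, all smaller points of $E_i$. A *corner* is a product of lower sets.

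The Hardy–Krause variation $V(f)$ is anchored at the upper end, as in [13]. For each nonempty $I\subset\{1,\dots,s\}$, let the variables $x_i$ with $i\notin I$ tend to $\sup E_i$, and take the Vitali variation in the remaining variables. Then $V(f)$ is the sum of these variations. The existence of the limits is part of the condition $V(f)<\infty$.

**Lemma 1.** *If $B$ is a corner, or a product set $\prod_iB_i\subset E$ with $V(\chi_B)\le1$, then for all $X$ and $P$,*

$$
|D(B,X;P)|\le D^\star(X;P).
$$

*Proof.* The indicator of a lower set $L\subset E_i$ is a pointwise limit of indicators of sets $\{x_i<z_i\}$ with $z_i\in E_i$. Indeed, let $z_i$ decrease in $E_i\setminus L$ to the infimum of that set, staying there if it is attained; if $L=E_i$, let $z_i$ increase to $\sup E_i$. By dominated convergence the inequality holds for corners. It then holds for their complements, since $D(E\setminus B,X;P)=-D(B,X;P)$.

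Now let $B=\prod_iB_i$ be nonempty with $V(\chi_B)\le1$. Let $v_i$ be the number of jumps of $\chi_{B_i}$, and let $e_i\in\{0,1\}$ be its limit at the upper end. Then $v_i+e_i\ge1$. Mixed differences of a product of one-variable functions factor (cf. [14]), so

$$
1\ge V(\chi_B)=\sum_{I\ne\emptyset}\ \prod_{i\in I}v_i\prod_{i\notin I}e_i=\prod_i(v_i+e_i)-\prod_ie_i .
$$

If some $e_i$ is $0$, then $v_i+e_i=1$ for all $i$, and $B$ is a corner. Otherwise $\sum_iv_i\le1$. In that case all factors are full, except possibly one whose complement is a lower set, and $E\setminus B$ is a corner. ∎

We next group the sorted states into batches. Put

$$
n_i:=b^{d_i}\ \ (i<s),\qquad n_s:=b^{\lfloor d_s/2\rfloor},\qquad
M:=\prod_{i=1}^sn_i,\qquad \varepsilon:=1-\prod_{i=1}^s\Big(1-\frac1{n_i}\Big).
$$

Cut $\mathcal I^s$ into the $M$ cells $\mathcal J_\alpha:=\prod_i[\alpha_i/n_i,(\alpha_i+1)/n_i)$, where $0\le\alpha_i<n_i$. The *batch* $G_\alpha$ consists of the $N/M$ states $\mathbf x^j_{\mathbf a}$ with $\mathcal I_{\mathbf a}\subset\mathcal J_\alpha$. By (1), the batches arise by dividing $X^j$ into $n_1$ groups in order of the first coordinate, each of these into $n_2$ groups in order of the second, and so on.

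A *representative* of a batch is a point each of whose coordinates equals the corresponding coordinate of some state in the batch. Different coordinates may come from different states.

**Lemma 2.** *If $C$ consists of one representative $\mathbf c_\alpha$ of each batch of $X^j$, then for all $P$,*

$$
D^\star(C;P)\le D^\star(X^j;P)+\varepsilon .
$$

*Proof.* Fix $\mathbf z\in E$. The $n_1$ groups of the first division are ordered, so at most one of them has both a state with $x_1<z_1$ and a state with $x_1\ge z_1$. Discard it. In each remaining group, discard likewise at most one of the $n_2$ subgroups, using $z_2$, and so on. At least $\prod_i(n_i-1)=(1-\varepsilon)M$ batches remain.

In a remaining batch $G_\alpha$, each inequality $x_i<z_i$ holds for all states or for none. Hence $\chi_{A_{\mathbf z}}$ is constant on $G_\alpha\cup\{\mathbf c_\alpha\}$. Each discarded batch contributes at most $1/M$ to the difference between the averages of $\chi_{A_{\mathbf z}}$ over $C$ and over $X^j$. These averages therefore differ by at most $\varepsilon$. ∎

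**Proposition 1.** *Let $E=\prod_iE_i$, where no $E_i$ has a largest element. Let $d=s$ and $\varphi_j(\mathbf x,\mathbf u)=(\varphi_{j,1}(x_1,u_1),\dots,\varphi_{j,s}(x_s,u_s))$. Suppose that, for every $j\ge1$,*

*(i) $V(\chi_{A_{\mathbf z}}\circ\varphi_j(\cdot,\mathbf u))\le1$ for all $\mathbf z\in E$ and $\mathbf u\in\mathring{\mathcal I}^s$;*

*(ii) $\varphi_{j,i}(x_i,\cdot)$ is nondecreasing on $\mathring{\mathcal I}$ for all $i$ and $x_i\in E_i$.*

*Then, for every $J\ge0$,*

$$
D^\star(X^J;P_J)\le D^\star(X^0;P_0)+M\sum_{j=0}^{J-1}D(Y^j)+\varepsilon J. \tag{2}
$$

*Proof.* Fix $j\ge0$ and $\mathbf z\in E$, and consider the two families of sections

$$
S(\mathbf x):=\{\mathbf u\in\mathring{\mathcal I}^d:\varphi_{j+1}(\mathbf x,\mathbf u)<\mathbf z\},\qquad
B(\mathbf u):=\{\mathbf x\in E:\varphi_{j+1}(\mathbf x,\mathbf u)<\mathbf z\}. \tag{3}
$$

Both are product sets. By (ii), the $i$th factor of $S(\mathbf x)$ is a lower set of $\mathring{\mathcal I}$, and it depends only on $x_i$. Such sets are totally ordered by inclusion. In the batch $G_\alpha$, choose for each $i$ a value of $x_i$ that gives the smallest factor, and one that gives the largest. This defines representatives $\mathbf c^-_\alpha$ and $\mathbf c^+_\alpha$ with

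$$
S(\mathbf c_\alpha^-)\subset S(\mathbf x)\subset S(\mathbf c_\alpha^+)\qquad(\mathbf x\in G_\alpha). \tag{4}
$$

Let $C^\pm$ be the set of the $M$ points $\mathbf c^\pm_\alpha$.

A point $\mathbf y\in Y^j$ with $\mathbf y'\in\mathcal J_\alpha$ advances a state $\mathbf x\in G_\alpha$, and sends it into $A_{\mathbf z}$ exactly when $\mathbf y''\in S(\mathbf x)$. Therefore

$$
\begin{aligned}
D(A_{\mathbf z},X^{j+1};P_{j+1})
&\le\sum_\alpha\frac1N\#\{\mathbf y\in Y^j:\mathbf y\in\mathcal J_\alpha\times S(\mathbf c^+_\alpha)\}-P_{j+1}(A_{\mathbf z})\\
&\le M D(Y^j)+\frac1M\sum_\alpha\lambda_d(S(\mathbf c_\alpha^+))-P_{j+1}(A_{\mathbf z})\\
&=M D(Y^j)+\int_{\mathring{\mathcal I}^d}D(B(\mathbf u),C^+;P_j)\,d\mathbf u\\
&\le M D(Y^j)+D^\star(X^j;P_j)+\varepsilon .
\end{aligned}
$$

The first line is (4). The second holds because each $\mathcal J_\alpha\times S(\mathbf c^+_\alpha)$ is an interval. The third uses $\lambda_d(S(\mathbf c))=\int\chi_{B(\mathbf u)}(\mathbf c)\,d\mathbf u$ and $P_{j+1}(A_{\mathbf z})=\int P_j(B(\mathbf u))\,d\mathbf u$. The last follows from (i) and Lemmas 1 and 2.

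With $C^-$ in place of $C^+$, the same four lines give the opposite inequalities, with the error terms negated. Hence

$$
D^\star(X^{j+1};P_{j+1})\le D^\star(X^j;P_j)+MD(Y^j)+\varepsilon ,
$$

and summing over $j$ gives (2). ∎

Since $\varepsilon\le\sum_i1/n_i$, inequality (2) implies the bound of [5, Proposition 1]:

$$
\begin{aligned}
D^\star(X^J;P_J)\le{}& D^\star(X^0;P_0)+b^{d_1+\dots+d_{s-1}+\lfloor d_s/2\rfloor}\sum_{j=0}^{J-1}D(Y^j)\\
&+\Big(\frac1{b^{d_1}}+\dots+\frac1{b^{d_{s-1}}}+\frac1{b^{\lfloor d_s/2\rfloor}}\Big)J .
\end{aligned} \tag{5}
$$

In [5], the chain has the same componentwise form and satisfies (i). It is further assumed that every $P_j$ has a continuous density, that the maps in (ii) are strictly increasing, and that

*(iii) for every $z_i\in E_i$, the map $x_i\mapsto(\varphi_{j,i}(x_i,\cdot))^{-1}(z_i)$ is monotone.*

For the inverse in (iii) to exist, the strictly increasing map $\varphi_{j,i}(x_i,\cdot)$ must send $\mathring{\mathcal I}$ onto $E_i$. Then $E_i$ has no largest element, so Proposition 1 contains the result of [5]. Section 4.2 treats the case where (iii) is read with a generalized inverse.

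## 4. Examples

The two examples below are not needed for Proposition 1. They show how far its proof extends.

### 4.1. Coupled coordinates

The componentwise form of the transition was used only through the shape of the sections (3).

**Proposition 2.** *Let $E$ be as in Proposition 1 and let $d$ be arbitrary. Suppose that, for all $j$ and $\mathbf z$, every $B(\mathbf u)$ in (3) is a corner and every $S(\mathbf x)$ is an interval, possibly empty. Then (2) holds.*

*Proof.* As each $B(\mathbf u)$ is a corner, $S(\mathbf x)$ shrinks when the coordinates of $\mathbf x$ increase. So (4) holds when $\mathbf c^+_\alpha$ is the coordinatewise minimum of $G_\alpha$ and $\mathbf c^-_\alpha$ is its coordinatewise maximum. The rest of the proof is unchanged. ∎

For instance, take $E=\mathbb R^s$, $d=s^2$ and the max-plus recursion

$$
\varphi_{j,i}(\mathbf x,\mathbf u)=\max_{1\le k\le s}\big(x_k+g_{ik}(u_{ik})\big),
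$$

where the $g_{ik}:\mathring{\mathcal I}\to\mathbb R$ are nondecreasing. The condition $\varphi_j(\mathbf x,\mathbf u)<\mathbf z$ means that $x_k+g_{ik}(u_{ik})<z_i$ for all $i$ and $k$. This defines a corner in $\mathbf x$ and an interval in $\mathbf u$, so (2) applies.

### 4.2. A closed state space

If (iii) is read with a generalized inverse, some $E_i$ may have a largest element. The variation is then anchored at that element. Let $F$ be the set of points of $E$ having a coordinate equal to such a largest element. Under the hypotheses of [5], the bound (2) still holds provided that no initial state lies in $F$.

Indeed, no $P_j$ gives mass to $F$, because it has a density. Strict monotonicity keeps the states of $X^j$ out of $F$ for $j\ge1$. All representatives therefore avoid $F$. The pointwise limits in Lemma 1 remain valid outside $F$, which is all that the proof then needs.

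Without this proviso, (5) can fail. Take $E=[0,1]^2$, $P_0$ uniform and $\varphi_j(\mathbf x,\mathbf u)=(4\mathbf x+\mathbf u)/5$. All the hypotheses hold, with the generalized inverse in (iii). For even $b$, place half of the initial states at $(0,0)$ and half at $(0,1)$. Then $D^\star(X^0;P_0)=1/2$.

After one step all states lie in $A_{(1/5,1)}$, whose $P_1$-measure is at most $1/4$. Thus $D^\star(X^1;P_1)\ge3/4$. However, for $d_1=k$, $d_2=2k$ and $D(Y^0)=\mathcal O((\log N)^3/N)$, the right-hand side of (5) with $J=1$ tends to $1/2$ as $k\to\infty$.

## 5. Conclusion

The bound of El Haddad, Lécot, L'Ecuyer and Nassif follows from replacing each batch of sorted states by one point. The replacement costs $\varepsilon$, and advancing the $M$ remaining points costs $MD(Y^j)$. The argument uses neither densities nor hypothesis (iii). It also applies to coupled transitions whose sections are corners in the state and intervals in the driving variables.

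## References

[1] C. Aistleitner, J. Dick, Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality, Acta Arith. 167 (2015) 143–171.

[2] J. Du, J. Dick, Z. Pan, H. Zhu, Fixed-horizon error rates for Array-RQMC Metropolis–Hastings, arXiv:2610.36431, 2026.

[3] R. El Haddad, C. Lécot, P. L'Ecuyer, Quasi-Monte Carlo simulation of discrete-time Markov chains on multidimensional state spaces, in: Monte Carlo and Quasi-Monte Carlo Methods 2006, Springer, Berlin, 2008, pp. 413–429.

[4] R. El Haddad, C. Lécot, P. L'Ecuyer, Simple stratified sampling for simulating multi-dimensional Markov chains, Les Cahiers du GERAD G-2023-68, 2023.

[5] R. El Haddad, C. Lécot, P. L'Ecuyer, N. Nassif, Quasi-Monte Carlo methods for Markov chains with continuous multi-dimensional state space, Math. Comput. Simulation 81 (2010) 560–567.

[6] M. Gerber, N. Chopin, Sequential quasi Monte Carlo, J. R. Stat. Soc. Ser. B 77 (2015) 509–579.

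[7] A. D. Keros, D. Divakaran, K. Subr, Jittering samples using a kd-tree stratification, arXiv:2002.07002, 2020.

[8] C. Lécot, A direct simulation Monte Carlo scheme and uniformly distributed sequences for solving the Boltzmann equation, Computing 41 (1989) 41–57.

[9] C. Lécot, B. Tuffin, Quasi-Monte Carlo methods for estimating transient measures of discrete time Markov chains, in: Monte Carlo and Quasi-Monte Carlo Methods 2002, Springer, Berlin, 2004, pp. 329–343.

[10] P. L'Ecuyer, C. Lécot, B. Tuffin, A randomized quasi-Monte Carlo simulation method for Markov chains, Oper. Res. 56 (2008) 958–975.

[11] P. L'Ecuyer, D. Munger, C. Lécot, B. Tuffin, Sorting methods and convergence rates for Array-RQMC: some empirical comparisons, Math. Comput. Simulation 143 (2018) 191–201.

[12] D. T. Lee, C. K. Wong, Worst-case analysis for region and partial region searches in multidimensional binary search trees and balanced quad trees, Acta Inform. 9 (1977) 23–29.

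[13] H. Niederreiter, Random Number Generation and Quasi-Monte Carlo Methods, SIAM, Philadelphia, 1992.

[14] A. B. Owen, Multidimensional variation for quasi-Monte Carlo, in: Contemporary Multivariate Analysis and Design of Experiments, World Scientific, Singapore, 2005, pp. 49–74.
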